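# Rounding Noisy Propagators to Quantum Pulses of the Same Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sweeping the amplitude of a segmented control pulse turns its propagator into a matrix Fourier series, and pulse characterization amounts to factoring this series. A measured series is only approximately unitary, and existing guarantees for the factorization need either extra assumptions on the pulse or exponentially accurate input. We prove that every series of degree $L$ and matching parity that stays within $\epsilon$ of $\mathrm{SU}(2)$ lies within $O(L^{1.1}\epsilon^{0.1})$ of the propagator of an $L$-segment pulse, up to a constant rotation. The segments may rotate about arbitrary axes, and they are found in polynomial time. Consequently, every $L$-segment qubit pulse can be reproduced by a pulse of the same length from polynomially many shots. We also show that every pulse is imitated to accuracy $\zeta$ by one whose squared turning angles sum to $O(\log(L/\zeta))$. A rough pulse is therefore easy to reproduce but exponentially hard to identify.

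## I. Introduction

An in situ experiment sees a control pulse only through its end-to-end propagator. Dong, Kang and Niu [1] model a qubit pulse by $L$ constant segments. As a function of the drive amplitude, the propagator is then a Quantum Signal Processing (QSP) sequence. They estimate its Fourier coefficients by tomography and strip off one segment at a time with Haah's algorithm [2]. This works well on their smooth examples, but on random phases their simulations show the error blowing up. That failure leaves a more basic task open: to produce *any* $L$-segment pulse that explains the data.

Existing approaches do not cover this task. Haah's algorithm handles every exactly unitary series, but works with $O(L\log(L/\epsilon))$ bits of precision [2]. The halving and capitalization methods of Chao et al. [3] perform well numerically, without a general guarantee. The provably stable methods based on the nonlinear Fourier transform [4–6] assume that one matrix entry has no zeros in the unit disc. Without such a restriction, the inverse transform is locally Lipschitz but not uniformly continuous [5]. A circuit designer can choose that entry to be zero-free, whereas in characterization the device fixes it. Approximation theorems for loop groups [7] let the degree grow. Finally, Legat, Yuan and Parrilo [8] show that least-squares fitting of univariate sums of squares has no spurious second-order critical points, but this does not bound the distance to an exact solution.

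Here, we show that approximate unitarity can always be repaired at the same degree, with a polynomial loss and in polynomial time. We add a log-determinant term to the least-squares objective and prove that it leaves no ill-conditioned local minimum near the unitary series. Newton's method then restores unitarity, after which layer stripping is safe.

Several ingredients have precedents. Perturbing the input to improve its conditioning is the purpose of capitalization [3]. Testing a Hessian on polynomials that are pointwise orthogonal to the current iterate follows [8], and summing second variations over a frame is a device from minimal submanifold theory [9]. The regularizer was suggested by the Kähler geometry of loop groups [10], although the proof does not use that theory.

## II. Results

We first state the rounding problem and its solution. We then derive a learning guarantee for arbitrary pulses and a lower bound on identifying rough ones.

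### Quantum System Driven by a Segmented Pulse

An *$L$-segment pulse* is a list $\mathcal N=(n_1,\dots,n_L)$ of unit vectors in $\mathbb R^3$. With $\sigma=(X,Y,Z)$, segment $k$ applies the Hamiltonian $\omega\,n_k\cdot\sigma$ for a time $\tau$. In terms of $\theta=\omega\tau$, the propagator is
$$
W(\theta,\mathcal N)=e^{-\mathrm i\theta n_L\cdot\sigma}\cdots e^{-\mathrm i\theta n_1\cdot\sigma}.
$$
This is the model of [2] and of generalized QSP [11]. The phase-only pulses of [1] are the case $n_k=(\cos\psi_k,\sin\psi_k,0)$, and a tilted axis adds a detuning that scales with $\omega$. Every such propagator has the form
$$
\sum_{k=0}^{L}C_k\,e^{\mathrm i(2k-L)\theta},\qquad C_k\in\mathbb C^{2\times2}. \tag{1}
$$

**Problem (Rounding a propagator).** *Given a series of the form (1) whose values are close to $\mathrm{SU}(2)$, is there an $L$-segment pulse whose propagator is close to it, and can that pulse be found efficiently?*

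Below, $\|\cdot\|_\infty$ is the supremum over $\theta$ of the operator norm, and $C,c$ denote positive absolute constants. Costs count real arithmetic operations, with the diagonalization of an $O(L)\times O(L)$ matrix treated as a step of polynomial cost.

### Rounding Approximately Unitary Data

**Theorem 1 (Rounding at the same length).** *Let $0<\epsilon\le1$. Let $\widehat W$ have the form (1), with $\widehat W(\theta)$ within distance $\epsilon$ of $\mathrm{SU}(2)$ for every $\theta$. Then one can compute, in $\mathrm{poly}(L,1/\epsilon)$ operations, a matrix $W_0\in\mathrm{SU}(2)$ and an $L$-segment pulse $\mathcal N$ such that*
$$
\|\widehat W-W_0\,W(\cdot,\mathcal N)\|_\infty\le C\,L^{11/10}\epsilon^{1/10}.
$$

For each fixed $L$, the Łojasiewicz inequality gives some Hölder bound. The content of Theorem 1 is that the exponent is independent of $L$, the prefactor is polynomial, and the pulse is computable.

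No exponent above $1/2$ is possible. For $L\ge2$, the series $e^{-\mathrm i(L-2)\theta Z}+\mathrm it\cos(L\theta)X$ stays within $t^2/2$ of $\mathrm{SU}(2)$. Its coefficient $C_0=\mathrm itX/2$ is at distance $t/2$ from the singular matrices, while $C_0$ is singular for every $W_0W(\cdot,\mathcal N)$.

### Learning Arbitrary Pulses from Finite Data

**Theorem 2 (Proper learning).** *Let $\mathcal N$ be any $L$-segment pulse and let $N>L$. Suppose that $W(\theta_j,\mathcal N)$ is known to within $\xi$ at $\theta_j=\pi j/N$ for $0\le j<N$. Then one can compute, in $\mathrm{poly}(N,1/\xi)$ operations, an $L$-segment pulse $\mathcal N'$ with*
$$
\|W(\cdot,\mathcal N')-W(\cdot,\mathcal N)\|_\infty\le C\,L^{6/5}\xi^{1/10}.
$$
*In particular, $\mathrm{poly}(L,1/\zeta)$ single-qubit tomography shots give accuracy $\zeta$ with probability at least $0.99$.*

The errors in the samples may be arbitrary, so $\xi$ can include state-preparation, measurement and discretization errors. For phase-only pulses, the symmetry $W(\pi-\theta)=(-1)^LZW(\theta)Z$ used in [1] reduces the required samples to $\theta\in[0,\pi/2]$. Thus Theorem 2 applies to the random-phase example of [1], although the output pulse may have tilted axes.

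### Gentle Twins of Rough Pulses

Theorem 2 does not assert that $\mathcal N'$ is close to $\mathcal N$, and no efficient protocol could guarantee this. Define the roughness of a pulse and the distance between two pulses by
$$
\Gamma(\mathcal N)=\sum_{k=1}^{L-1}\angle(n_k,n_{k+1})^2,\qquad
\operatorname{dist}(\mathcal N,\mathcal N')^2=\sum_{k=1}^{L}\angle(n_k,n_k')^2 .
$$

**Theorem 3 (Gentle twins).** *There is an absolute constant $C_1$ such that the following hold for every $L$-segment pulse $\mathcal N$.*

1. *For each $0<\zeta\le1$ there is an $L$-segment pulse $\mathcal N'$ with*
$$
\|W(\cdot,\mathcal N')-W(\cdot,\mathcal N)\|_\infty\le\zeta,\qquad \Gamma(\mathcal N')\le32\log(C_1L/\zeta).
$$
2. *Suppose $\Gamma:=\Gamma(\mathcal N)\ge128\log(C_1L)$. Then some $\mathcal N'$ with $\operatorname{dist}(\mathcal N,\mathcal N')\ge\sqrt\Gamma/4$ cannot be distinguished from $\mathcal N$ with success probability $2/3$ in fewer than $e^{\Gamma/128}/(3C_1L)$ queries. This holds even with adaptive amplitudes, ancillas and coherent control between queries.*

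For independent phases uniform on $(-0.7,0.7)$, as in [1], we have $\Gamma\ge0.32L$ with probability tending to one. A protocol that is not promised planar axes therefore needs $e^{\Omega(L)}$ queries to reach a root-mean-square axis error of $0.07$ radians.

## III. Discussion

These results separate two goals of pulse characterization. Identifying the waveform can be exponentially hard, while finding a waveform of the same duration and nearly the same action is always efficient. Theorem 1 also gives a simple consistency criterion: up to polynomial losses, a series of the form (1) is close to a pulse exactly when its values are close to $\mathrm{SU}(2)$.

Two questions remain open. The first is whether phase-only data can always be rounded to a phase-only pulse of the same length. Our proof uses variations that tilt the axes, so it does not settle this. The second is the optimal exponent in Theorem 1, which lies between $1/10$ and $1/2$. We have not optimized the running time or tested the algorithm numerically.

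## IV. Methods

### Quaternion Representation and the Margin

For $x\in\mathbb C^4$, write $[x]=x_0I+\mathrm i(x_1X+x_2Y+x_3Z)$. When $x$ is real, $[x]$ is $|x|$ times an element of $\mathrm{SU}(2)$. Let $\mathcal E_L$ be the real vector space of $\mathbb R^4$-valued functions
$$
v(\theta)=\sum_{k=0}^Lv_ke^{\mathrm i(2k-L)\theta}.
$$
We attach to $v$ the polynomial $\mathbf v(z)=\sum_kv_kz^k$, so that $\mathbf v(e^{2\mathrm i\theta})=e^{\mathrm iL\theta}v(\theta)$. The *defect* and the *margin* of $v$ are
$$
r=|v|^2-1,\qquad \delta(v)=\min_{|z|\le1}|\mathbf v(z)| .
$$
Rounding means solving $r=0$ near the data. The linearized equation is well conditioned when the margin is large, but for rough pulses the margin is exponentially small.

### Raising the Margin via a Log-Determinant Regularizer

Fix a target margin $\eta$ and set
$$
\ell=\log(1/\eta),\qquad \rho=\frac{c_0\eta^3}{L\ell^{3/2}},\qquad a=c_2\eta^{-2/3},\qquad \kappa=\frac{c_3\eta^2}{\ell}.
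$$
The small absolute constants $c_i$ are chosen in Appendix E. Let $T_v$ be the $L\times4L$ Toeplitz-type matrix of the map $y\mapsto\mathbf v^{\mathsf T}y \bmod z^L$, acting on $\mathbb C^4$-valued polynomials of degree less than $L$. Given data $\hat v\in\mathcal E_L$, define
$$
U(v)=\log\det(T_vT_v^\dagger+\eta^2I),\qquad
\mathcal L(v)=\rho^{-2}\|r\|_2^2+a\|v-\hat v\|_2^2-U(v),
$$
where $\|\cdot\|_2$ is the root mean square over $\theta$. The algorithm has three stages.

1. Starting at $\hat v$, decrease $\mathcal L$ until $\|\nabla\mathcal L\|_2\le1$ and $\nabla^2\mathcal L\succeq-I$.
2. Repeat $v\leftarrow v+\kappa w$, where $w\in\mathcal E_L$ is the least-norm solution of $2v^{\mathsf T}w=-r$.
3. Strip the segments from $[\mathbf v]$ one at a time.

**Theorem 4 (Rounding with a margin).** *Let $0<\eta\le c_1L^{-3/2}$, and let $\hat v\in\mathcal E_L$ satisfy $\||\hat v|^2-1\|_\infty\le\rho$. Then Stage 2 converges to some $v_*\in\mathcal E_L$ with*
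$$
|v_*|\equiv1,\qquad \delta(v_*)\ge\eta/2,\qquad \|v_*-\hat v\|_\infty\le CL\,\eta^{1/3}\sqrt\ell .
$$
*Moreover, $[v_*]=W_0W(\cdot,\mathcal N)$ for some $W_0\in\mathrm{SU}(2)$ and some $L$-segment pulse $\mathcal N$. A product of this form within $\eta$ of $[v_*]$ is computed in $\mathrm{poly}(L,1/\eta)$ operations.*

The key step is that Stage 1 cannot stop while $\delta(v)\le\eta$. We construct a Laplacian that annihilates the defect term of $\mathcal L$ and is bounded on $\|v-\hat v\|_2^2$. On $U$, it is at least of order $\eta^{-2/3}$ whenever the margin is small.

## References

1. Y. Dong, C. Kang and M. Y. Niu, *In situ quantum analog pulse characterization via structured signal processing*, arXiv:2512.03193.
2. J. Haah, *Product decomposition of periodic functions in quantum signal processing*, Quantum **3**, 190 (2019).
3. R. Chao, D. Ding, A. Gilyén, C. Huang and M. Szegedy, *Finding angles for quantum signal processing with machine precision*, arXiv:2003.02831.
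4. M. Alexis, L. Lin, G. Mnatsakanyan, C. Thiele and J. Wang, *Infinite quantum signal processing for arbitrary Szegő functions*, arXiv:2407.05634.
5. H. Ni, R. Sarkar, L. Ying and L. Lin, *Stable inverse nonlinear fast Fourier transform on SU(2) with applications to quantum signal processing*, arXiv:2505.12615.
6. H. Ni and L. Ying, *Numerical stability of the inverse nonlinear fast Fourier transform on SU(2)*, arXiv:2612.03446.
7. P. Oswald and T. Shingel, *Close-to-optimal bounds for SU(N) loop approximation*, J. Approx. Theory **162** (2010).
8. B. Legat, C. Yuan and P. A. Parrilo, *Low-rank univariate sum of squares has no spurious local minima*, SIAM J. Optim. **33** (2023).
9. H. B. Lawson and J. Simons, *On stable currents and their application to global problems in real and complex geometry*, Ann. of Math. **98** (1973).
10. A. Pressley and G. Segal, *Loop Groups* (Oxford, 1986).
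11. D. Motlagh and N. Wiebe, *Generalized quantum signal processing*, PRX Quantum **5**, 020368 (2024).
12. L. Ephremidze, I. Spitkovsky and E. Lagvilava, *Rank-deficient spectral factorization and wavelets completion problem*, Int. J. Wavelets Multiresolut. Inf. Process. **13** (2015).
13. S. Treil and B. D. Wick, *The matrix-valued $H^p$ corona problem in the disk and polydisk*, J. Funct. Anal. **226** (2005).
14. Y. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. **108** (2006).

# Supplementary Information

## Appendix A: Notations and Preliminaries

We write $z=e^{2\mathrm i\theta}$ and $q=|v|^2$. Both $q$ and $vv^{\mathsf T}=z^{-L}\mathbf v\mathbf v^{\mathsf T}$ are Laurent polynomials in $z$ of degree at most $L$. Cauchy–Schwarz on the coefficients gives
$$
\|v\|_\infty\le\sqrt{2L}\,\|v\|_2,\qquad \|r\|_\infty\le\sqrt{3L}\,\|r\|_2. \tag{2}
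$$
By the maximum principle, $\delta$ is $1$-Lipschitz for $\|\cdot\|_\infty$. For $x\in\mathbb C^4$ we have $\det[x]=x^{\mathsf T}x$ and $\|[x]\|_F=\sqrt2\,|x|$.

For a bounded holomorphic matrix function $A$ on the unit disc, $\mathsf M(A)$ denotes multiplication by $A$ modulo $z^L$ on polynomials of degree less than $L$, with the $\ell^2$ norm on coefficients. Then $\mathsf M(AB)=\mathsf M(A)\mathsf M(B)$ and $\|\mathsf M(A)\|\le\|A\|_\infty$. We abbreviate $T=T_v=\mathsf M(\mathbf v^{\mathsf T})$. Its adjoint is
$$
T^\dagger x=P_+(\bar{\mathbf v}\,x), \tag{3}
$$
where $P_+$ keeps the nonnegative powers of $z$ on the circle.

We use two published results.

**Spectral factorization [12].** Let $S$ be an $n\times n$ Laurent polynomial of degree at most $L$ that is positive semidefinite of rank $k$ on the circle. Then $S=FF^\dagger$ there, for an $n\times k$ polynomial $F$ of degree at most $L$ that has rank $k$ throughout the open disc.

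**Carleson's corona theorem, with the bound in [13].** If $u$ is holomorphic on the disc with values in $\mathbb C^4$ and $0<\delta\le|u|\le1$, then $u^{\mathsf T}g=1$ for some holomorphic $g$ with $|g|\le C\delta^{-2}\log(e/\delta)$.

## Appendix B: Proofs of Theorems 1–3

We deduce the main results from Theorem 4, which is proved in Appendices C–E.

*Proof of Theorem 1.* Write $\widehat W=[u]$ and put $\hat v=\operatorname{Re}u\in\mathcal E_L$. For each $\theta$ there is a real unit vector $x$ with $|u-x|\le\|[u]-[x]\|\le\epsilon$. Hence $\|[\hat v]-\widehat W\|_\infty\le2\epsilon$ and $\||\hat v|^2-1\|_\infty\le3\epsilon$.

Let $t=L\epsilon$, so that the claimed bound is $CLt^{1/10}$. If $Lt^{1/10}$ exceeds a small absolute constant, any pulse satisfies it. Otherwise set $\eta=t^{0.31}$. Then $\eta\le c_1L^{-3/2}$. Also $3\epsilon\le\rho$, because $3t\le c_0t^{0.93}\ell^{-3/2}$ for small $t$. Theorem 4 gives a total error of at most
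$$
2\epsilon+CL\eta^{1/3}\sqrt\ell+\eta\le C'Lt^{1/10}.\qquad\square
$$

*Proof of Theorem 2.* The $L+1$ exponentials in (1) are orthonormal on the sampling grid. Let $\widehat W$ be the projection of the data onto them. Bessel's inequality gives $\sum_k\|\widehat C_k-C_k\|_F^2\le2\xi^2$, so $\|\widehat W-W(\cdot,\mathcal N)\|_\infty\le2\sqrt L\,\xi$. If this bound exceeds $1$, the claim is trivial. Otherwise apply Theorem 1 with $\epsilon=2\sqrt L\,\xi$. Every propagator equals $I$ at $\theta=0$, so deleting $W_0$ at most doubles the error relative to $W(\cdot,\mathcal N)$.

For the last assertion, take $N=8L$ and $\xi\le1/8$. Tomography with $O(\xi^{-2}\log N)$ shots per point estimates all samples to within $\xi$, up to sign, with probability $0.99$. Neighboring samples differ by at most $L\pi/N<1/2$. The signs can therefore be aligned successively from $W(0)=I$, as in [1]. $\square$

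*Proof of Theorem 3.* Apply Theorem 4 to $[\hat v]=W(\cdot,\mathcal N)$ with $\eta=(c\zeta/L)^4$. For small $c$, we obtain $[v_*]=W_0W(\cdot,\mathcal N')$ within $\zeta/2$ of $W(\cdot,\mathcal N)$. Deleting $W_0$ leaves an error of at most $\zeta$.

Put $Q_k=(I+n_k'\cdot\sigma)/2$ and $\gamma_k=\angle(n'_k,n'_{k+1})$. Then $[\mathbf v_*(0)]=W_0Q_L\cdots Q_1$, so
$$
\frac{\eta}{\sqrt2}\le\|[\mathbf v_*(0)]\|_F=\prod_k\cos\frac{\gamma_k}2\le e^{-\Gamma(\mathcal N')/8}.
$$
This proves part 1.

For part 2, take $\zeta=C_1Le^{-\Gamma/128}\le1$, so that $\Gamma(\mathcal N')\le\Gamma/4$. The triangle inequalities on the sphere and in $\ell^2$ give
$$
\sqrt\Gamma\le\sqrt{\Gamma(\mathcal N')}+2\operatorname{dist}(\mathcal N,\mathcal N'),
$$
and hence $\operatorname{dist}(\mathcal N,\mathcal N')\ge\sqrt\Gamma/4$. Replace the queries of a purified protocol one at a time. After $K$ queries, the two final states differ by at most $K\zeta$ in norm, and hence in trace distance. Success probability $2/3$ requires $K\zeta\ge1/3$. $\square$

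## Appendix C: A Polynomial Frame of Tangent Directions

Let $v\in\mathcal E_L$ satisfy $1/2\le q\le2$. Spectral factorization gives a $4\times3$ polynomial $F=(f_1,f_2,f_3)$ of degree at most $L$ with
$$
FF^\dagger=qI-vv^{\mathsf T}\quad\text{on the circle}. \tag{4}
$$
It has rank $3$ on the closed disc, and $\|F\|_\infty\le\sqrt2$. Let $f^\#$ denote the polynomial that equals $z^L\bar f$ on the circle. Define $w_1,\dots,w_6\in\mathcal E_L$ by
$$
e^{-\mathrm iL\theta}f_i(e^{2\mathrm i\theta})=w_i(\theta)+\mathrm i\,w_{i+3}(\theta),\qquad i=1,2,3 .
$$
Thus $f_i=\mathbf w_i+\mathrm i\mathbf w_{i+3}$ and $f_i^\#=\mathbf w_i-\mathrm i\mathbf w_{i+3}$.

**Lemma 5 (Properties of the frame).**

1. *For every $\theta$, $v^{\mathsf T}w_j=0$ and $\sum_j|w_j|^2=3q$.*
2. *The vector $\mu(z)$ of signed $3\times3$ minors of $F(z)$ satisfies $|\mu(z)|\ge|\mathbf v(z)|/2$ for $|z|\le1$.*
3. *There are holomorphic $4\times4$ matrix functions $A_i$ on the disc with $\|A_i\|_\infty\le2$ and*
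$$
\mathbf v^{\mathsf T}A_i=(f_i^\#)^{\mathsf T},\qquad \sum_{i=1}^3f_i^{\mathsf T}A_i=-3\mathbf v^{\mathsf T}.
$$

*Proof.* Since $v$ is real, (4) gives $v^{\mathsf T}F=v^{\mathsf T}\bar F=0$ and $\operatorname{Tr}FF^\dagger=3q$. This proves part 1. With $d=\mathbf v^{\mathsf T}\mathbf v=z^Lq$, it also gives the polynomial identities
$$
\mathbf v^{\mathsf T}F=\mathbf v^{\mathsf T}F^\#=0,\qquad F^\#F^{\mathsf T}=dI-\mathbf v\mathbf v^{\mathsf T}. \tag{5}
$$

For part 2, the kernel of $F^{\mathsf T}$ on the closed disc is spanned by $\mu\ne0$. Hence $\mathbf v=\chi\mu$ for a holomorphic scalar $\chi$. On the circle, $|\mu|^2=\det F^\dagger F=q^3$, so $|\chi|=1/q\le2$. The maximum principle extends this bound to the disc.

For part 3, set
$$
A_i=\frac{\mathbf v(f_i^\#)^{\mathsf T}-f_i^\#\mathbf v^{\mathsf T}}{d}.
$$
Both identities follow from (5), whose trace gives $\sum_if_i^{\mathsf T}f_i^\#=3d$. It remains to exclude poles. Near any point of the closed disc, $F^{\mathsf T}$ has a holomorphic right inverse $J=(J_1,J_2,J_3)$. Multiplying the last identity in (5) by $J$ gives $f_i^\#=dJ_i-(\mathbf v^{\mathsf T}J_i)\mathbf v$. Therefore $A_i=\mathbf vJ_i^{\mathsf T}-J_i\mathbf v^{\mathsf T}$ is holomorphic there. On the circle, $\|A_i\|\le2|v||f_i|/q\le2$, and the maximum principle completes the proof. $\square$

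For a smooth function $\mathcal F$ on $\mathcal E_L$, define at the point $v$
$$
\Delta\mathcal F=\sum_{j=1}^6D^2\mathcal F[w_j,w_j]-3\,D\mathcal F[v].
$$
By Lemma 5(1), the defect of $v+tw_j$ is $r+t^2|w_j|^2$. For $\mathcal F=\|r\|_2^2$, the sum of second derivatives and $3D\mathcal F[v]$ therefore both equal $12\langle r,q\rangle$. For $\mathcal F=\|v-\hat v\|_2^2$, they equal $6\|v\|_2^2$ and $6\langle v-\hat v,v\rangle$. Hence
$$
\Delta\|r\|_2^2=0,\qquad \Delta\|v-\hat v\|_2^2=6\langle\hat v,v\rangle. \tag{6}
$$

## Appendix D: Curvature of the Regularizer

**Lemma 6 (A small margin forces large curvature).** *There is an absolute constant $c_*>0$ such that the following holds whenever $\eta$ is below an absolute constant. If $\|r\|_\infty\le\eta^2$ and $\delta(v)\le\eta$, then*
$$
\Delta U\ge c_*\eta^{-2/3}-24L .
$$

*Proof.* We first reduce $\Delta U$ to a sum of squares, and then bound that sum by testing it at one point of the disc.

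*Step 1: the second variation.* Put
$$
R=(TT^\dagger+\eta^2I)^{-1},\qquad \Lambda=I-T^\dagger RT=(I+\eta^{-2}T^\dagger T)^{-1}.
$$
For $\mathbb C^4$-valued polynomials $f,g$, write $S_f=\mathsf M(f^{\mathsf T})$ and
$$
h(f)=\|R^{1/2}S_f\Lambda^{1/2}\|_F^2,\qquad b(f,g)=\operatorname{Tr}(RS_fT^\dagger RS_gT^\dagger).
$$
Here $h$ is a Hermitian quadratic form and $b$ is a symmetric bilinear form. Differentiating the log-determinant gives
$$
DU[v]=2\operatorname{Tr}(RTT^\dagger),\qquad D^2U[w,w]=2h(\mathbf w)-2\operatorname{Re}b(\mathbf w,\mathbf w).
$$
Pairing $w_i$ with $w_{i+3}$ yields
$$
\sum_jD^2U[w_j,w_j]=\sum_i\Big(h(f_i)+h(f_i^\#)-2\operatorname{Re}b(f_i,f_i^\#)\Big).
$$
Lemma 5(3) gives $S_{f_i^\#}=T\,\mathsf M(A_i)$ and $\sum_iS_{f_i}\mathsf M(A_i)=-3T$. Using $T^\dagger RT=I-\Lambda$, we obtain
$$
\sum_ib(f_i,f_i^\#)=-3\operatorname{Tr}(RTT^\dagger)-\sum_i\operatorname{Tr}\big(RS_{f_i}\Lambda\,\mathsf M(A_i)T^\dagger\big).
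$$
In $\Delta U$, the contribution of the first term cancels $-3DU[v]$. For the remaining terms, note that $\|\Lambda\|\le1$ and $\|T^\dagger R^{1/2}\|_F\le\sqrt L$. By Cauchy–Schwarz, the $i$-th trace has modulus at most $2\sqrt{L\,h(f_i)}$. With $H=\sum_ih(f_i)$, it follows that
$$
\Delta U\ge\sum_i\Big(h(f_i)-4\sqrt{L\,h(f_i)}\Big)\ge\frac H2-24L. \tag{7}
$$

*Step 2: a test point.* Since $\delta(v)\le\eta$ and $|\mathbf v|>\eta$ on the circle, some $z_0$ in the open disc has $|\mathbf v(z_0)|=\eta$. The maximum principle gives $|d(z)-z^L|\le\|r\|_\infty\le\eta^2$ on the disc. As $|d(z_0)|\le\eta^2$, we get $|z_0|^L\le2\eta^2$.

Let $k(z)=\sqrt{1-|z_0|^2}/(1-\bar z_0z)$ be the normalized reproducing kernel, and let $x$ be its truncation to degree less than $L$. Then $\|x\|\le1$ and $\|k-x\|=|z_0|^L\le2\eta^2$. By (3) and the identity $P_+(\bar{\mathbf v}k)=\overline{\mathbf v(z_0)}\,k$,
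$$
\|T^\dagger x\|\le\eta+2\sqrt2\,\eta^2\le2\eta,\qquad\text{so}\qquad \|R^{-1/2}x\|^2\le5\eta^2. \tag{8}
$$

*Step 3: approximate tangent directions.* Spectral factorization gives a $4\times4$ polynomial $\Phi$, invertible on the closed disc, with
$$
\Phi\Phi^\dagger=(q+\eta^2)I-vv^{\mathsf T}\quad\text{on the circle}.
$$
On the circle, $|\mathbf v^{\mathsf T}\Phi|^2=\eta^2q$ and $|\det\Phi|^2=\eta^2(q+\eta^2)^3$. The maximum and minimum principles give, throughout the disc,
$$
\|\Phi\|\le\sqrt3,\qquad |\mathbf v^{\mathsf T}\Phi|\le\sqrt2\,\eta,\qquad |\det\Phi|\ge\eta/\sqrt8 .
$$
For each column $\Phi_j$, the vector $y_j=\mathsf M(\Phi_j)x$ therefore satisfies
$$
\|\Lambda^{-1/2}y_j\|^2=\|y_j\|^2+\eta^{-2}\|Ty_j\|^2\le5. \tag{9}
$$

Let $G=F^{\mathsf T}\Phi$, a $3\times4$ polynomial with $\|G\|_\infty\le\sqrt6$. By (8), (9) and the definition of $h$,
$$
|\langle G_{ij}x,x\rangle|=|\langle S_{f_i}y_j,x\rangle|\le5\eta\sqrt H .
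$$
Since $G_{ij}(z_0)=\langle G_{ij}k,k\rangle$, replacing $x$ by $k$ gives
$$
|G_{ij}(z_0)|\le5\eta\sqrt H+10\eta^2. \tag{10}
$$

*Step 4: a determinant bound.* The vector of $3\times3$ minors of $G$ has norm at most $\|G\|^3$. By Cauchy–Binet, it is obtained from the minors of $F$ by applying $\wedge^3\Phi$, whose least singular value is $|\det\Phi|/\|\Phi\|$. Lemma 5(2) now gives
$$
\|G(z_0)\|^3\ge\frac\eta2\cdot\frac{\eta}{\sqrt8\sqrt3}\ge\frac{\eta^2}{10}.
$$
Together with (10), this forces $\sqrt H\ge c\eta^{-1/3}$ for small $\eta$. Substituting into (7) proves the lemma. $\square$

## Appendix E: Analysis of the Three Stages

We set $c_2=c_*/24$, choose $c_3$ as in Lemma 7 below, and set $c_0=c_3/10$. Finally we take $c_1$ small enough for all the estimates that require $\eta$ to be small.

### 1. Descent raises the margin

Since $U\ge-2L\ell$, the starting point satisfies $\mathcal L(\hat v)\le1+2L\ell$. For any $v$, the inequality $\log t\le t-1$ and the bound $\operatorname{Tr}TT^\dagger\le L\|v\|_2^2$ give
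$$
U(v)\le L(\|r\|_2+\eta^2)\le\tfrac12\rho^{-2}\|r\|_2^2+1 .
$$
Hence $\mathcal L\ge-1$ everywhere. On the sublevel set $\{\mathcal L\le\mathcal L(\hat v)\}$ we have $\tfrac12\rho^{-2}\|r\|_2^2+a\|v-\hat v\|_2^2\le4L\ell$. By (2), every point of this set satisfies
$$
\|r\|_2\le\frac{3c_0\eta^3}{\sqrt L\,\ell},\qquad \|r\|_\infty\le\eta^2,\qquad \|v-\hat v\|_\infty\le CL\eta^{1/3}\sqrt\ell . \tag{11}
$$

Termination follows from a standard descent argument, as in [14]. On the ball $\|v\|_2\le3$ we have $\|T\|\le3\sqrt{2L}$ and $\|R\|\le\eta^{-2}$. The second and third derivatives of $\mathcal L$ are therefore bounded there by some $B=\mathrm{poly}(L,1/\eta)\ge1$. There are two kinds of step, each of length $1/B$:

- If $\|\nabla\mathcal L\|_2>1$, a step against the gradient lowers $\mathcal L$ by at least $1/(2B)$.
- If the Hessian has an eigenvalue below $-1$, step along its eigenvector, with the sign that makes the linear term nonpositive. This lowers $\mathcal L$ by at least $1/(2B^2)-1/(6B^2)$.

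The iterates remain in the sublevel set, where $\|v\|_2\le\sqrt2$. Stage 1 therefore stops after $O(B^2L\ell)$ steps.

At the stopping point,
$$
\Delta\mathcal L\ge-\sum_j\|w_j\|_2^2-3\|v\|_2\ge-11 .
$$
If $\delta(v)\le\eta$ held there, then (6), (11) and Lemma 6 would give
$$
\Delta\mathcal L\le12a-c_*\eta^{-2/3}+24L=-\tfrac12c_*\eta^{-2/3}+24L<-11,
$$
because $\eta\le c_1L^{-3/2}$. So Stage 1 ends with $\delta(v)>\eta$.

### 2. Newton's method restores unitarity

**Lemma 7 (Solving the linearized equation).** *For a sufficiently small absolute constant $c_3$, the following holds. If $\delta(v)\ge\eta/2$ and $\|r\|_\infty\le\kappa$, then $2v^{\mathsf T}w=-r$ has a solution $w\in\mathcal E_L$ with $\|w\|_2\le\|r\|_2/(2\kappa)$.*

*Proof.* The corona theorem, applied to $\mathbf v/\sqrt2$, gives $g$ with $\mathbf v^{\mathsf T}g=1$ and $\|g\|_\infty\le C\ell\eta^{-2}$. Then $T\,\mathsf M(g)=I$, so for every $x$,
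$$
\|x\|\le C\ell\eta^{-2}\|T^\dagger x\|. \tag{12}
$$

The map $w\mapsto v^{\mathsf T}w$ sends $\mathcal E_L$ to the real-valued Laurent polynomials of degree at most $L$. Its adjoint is $\lambda\mapsto\Pi(\lambda v)$, where $\Pi$ is the orthogonal projection onto $\mathcal E_L$. It suffices to show that $\|\Pi(\lambda v)\|_2\ge\kappa\|\lambda\|_2$.

Let $\Theta=[\mathbf v]$, so that $\Theta^\dagger\Theta=\Theta\Theta^\dagger=qI$ on the circle. Give matrix functions the $L^2$ norm for which $\|[u]\|_2=\|u\|_2$. Split
$$
\lambda\Theta=K_-+K_0+K_+
$$
into the powers of $z$ below $0$, in $[0,L]$, and above $L$. Then $\|K_0\|_2=\|\Pi(\lambda v)\|_2$. Multiplying by $\Theta^\dagger$ gives
$$
\|\lambda I-\Theta^\dagger K_--\Theta^\dagger K_+\|_2\le\beta:=\sqrt2\,\|K_0\|_2+\kappa\|\lambda\|_2 .
$$
The powers of $z$ in $\Theta^\dagger$ lie in $[-L,0]$. Thus $\Theta^\dagger K_-$ has only negative powers and $\Theta^\dagger K_+$ has only positive ones. The constant term $\lambda_0$ and the negative part $\lambda_-$ of $\lambda$ therefore satisfy
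$$
|\lambda_0|\le\beta,\qquad \|\lambda_-I-\Theta^\dagger K_-\|_2\le\beta .
$$
Multiplying the second bound by $\Theta$, and using $\|rK_-\|_2\le\sqrt2\,\kappa\|\lambda\|_2$, gives $\|\lambda_-\Theta-K_-\|_2\le3\beta$.

Put $x=z^L\lambda_-$, a polynomial of degree less than $L$. On the circle, $\lambda_-\mathbf v=x\bar{\mathbf v}$. Since $P_+K_-=0$, (3) gives $\|T^\dagger x\|\le3\beta$. By (12),
$$
\|\lambda\|_2\le\sqrt2\,\|x\|+|\lambda_0|\le C'\ell\eta^{-2}\beta\le\frac{\beta}{3\kappa}
$$
when $c_3$ is small enough. Substituting the definition of $\beta$ yields $\|K_0\|_2\ge\kappa\|\lambda\|_2$. $\square$

Let $r_m$ be the defect after $m$ steps of Stage 2. While Lemma 7 applies and $\|w\|_\infty\le1$, we have
$$
r_{m+1}=(1-\kappa)r_m+\kappa^2|w|^2,\qquad \|r_{m+1}\|_2\le(1-\kappa/2)\|r_m\|_2 .
$$
By (2) and (11), the total movement in $\|\cdot\|_\infty$ is then at most
$$
\sum_m\tfrac12\sqrt{2L}\,\|r_m\|_2\le\frac{\sqrt{2L}\,\|r_0\|_2}{\kappa}\le\frac\eta2 .
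$$
The same estimates give $\|w\|_\infty\le\eta/4$ and $\|r_m\|_\infty\le\kappa$, and the margin stays at least $\eta/2$. By induction, the hypotheses hold at every step. The iterates converge to some $v_*$ with $|v_*|\equiv1$ and $\delta(v_*)\ge\eta/2$, and the $m$-th iterate is within $\eta(1-\kappa/2)^m$ of $v_*$. With (11), this proves the displayed bounds of Theorem 4.

### 3. Layer stripping recovers the axes

We follow the decomposition of [2] and track its error. Suppose $\Theta$ is a matrix polynomial of degree at most $m$, where $m\ge1$, that is unitary on the circle and has $\det\Theta=z^m$ and $\|\Theta(0)\|\ge\eta/2$. These conditions hold for $\Theta=[\mathbf v_*]$ with $m=L$.

The matrix $\Theta(0)$ has rank one. Let $Q=(I+n\cdot\sigma)/2$ project onto the range of $\Theta(0)^\dagger$, and put
$$
E=Q+z(I-Q)=e^{\mathrm i\theta}e^{-\mathrm i\theta n\cdot\sigma}.
$$
The quotient $\Theta'=\Theta E^{-1}$ has no $z^{-1}$ term, since $\Theta(0)(I-Q)=0$. It has no $z^m$ term, since unitarity forces the top coefficient $\Theta_m$ to satisfy $\Theta_m\Theta(0)^\dagger=0$. Moreover, $\Theta(0)=\Theta'(0)Q$ gives $\|\Theta'(0)\|\ge\eta/2$. The conditions thus pass to $\Theta'$ with $m-1$ in place of $m$. After $L$ steps, $[v_*]=W_0W(\cdot,\mathcal N)$ with $W_0\in\mathrm{SU}(2)$.

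Now suppose we have $\widetilde\Theta$ with $\|\widetilde\Theta-\Theta\|_2\le\xi$. Let $\widetilde Q$ project onto a top right singular vector of $\widetilde\Theta(0)$. The second singular value of $\widetilde\Theta(0)$ is at most $C\xi$, so $\|\Theta(0)(I-\widetilde Q)\|\le C\xi$ and hence $\|\widetilde Q-Q\|\le C\xi/\eta$. The quotient $\widetilde\Theta\widetilde E^{-1}$, truncated to degrees $0,\dots,m-1$, is then within $C\xi/\eta$ of $\Theta'$.

After $L$ such steps, we replace the remaining constant by a nearest element of $\mathrm{SU}(2)$. The resulting product is within $CL(C/\eta)^L\xi$ of $[v_*]$. This is at most $\eta$ once Stage 2 has run for $O(L\ell/\kappa)$ steps. All three stages therefore cost $\mathrm{poly}(L,1/\eta)$ operations, and the proof of Theorem 4 is complete. $\square$
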